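\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Bd}{\mathfrak B}
\newcommand{\1}{\mathbf 1}

\title{Anytime-valid off-policy inference over policy classes\\ under arbitrary drift, at the coverability rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The running average value of a single policy can be tracked from contextual bandit data however the environment drifts. This fails for infinite policy classes, even for thresholds on the line. We show that the cost of uniformity is governed by the \emph{pathwise coverability} $\Lambda_t\in[1,t]$, the mass of the smallest measure dominating the first $t$ conditional laws of the context.

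For finitely many actions, bounded rewards, known propensities and any policy class of finite VC dimension, we construct a confidence sequence that covers all policies at all times in every environment. Suppose in addition that the propensities up to time $t$ are at least $\eta_t$ and that certain disagreement regions of the class have finite VC dimension. The latter holds for linear rules, and for trees and standard neural networks of fixed size. Then, with high probability, the width is at most $\sqrt{\Lambda_t/(\eta_t t)}$ times a class-dependent polylogarithmic factor. The procedure is not given $\Lambda_t$, $\eta_t$, or a reference measure. For threshold policies, no procedure that is valid in every environment can improve this rate by more than logarithmic factors. The main tool is an observable bound on how much two policies that agree on past contexts can disagree on contexts that could have been drawn but were not. We do not give an efficient algorithm.
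\end{abstract}

\tableofcontents

\section{Introduction}

An analyst with a contextual bandit log usually searches a class of policies, picks a promising one, and then wants a guarantee on its value. Waudby-Smith, Wu, Ramdas, Karampatziakis, and Mineiro \cite{wwrkm} derived confidence sequences (CSs) for the value of a prespecified policy. These hold at all times and under adaptive logging, and they track the running average value when the environment changes. Their paper ends by asking for methods that are uniform over a family of policies.

We study that question while retaining drift. The two requirements conflict: uniform laws of large numbers for arbitrary dependent data require finite Littlestone dimension \cite{rst}, which excludes thresholds and every class containing them. A CS that is always valid must therefore be wide in some environments. We give one whose width adapts to how far the environment actually moves.

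\subsection{Policy classes, drift, and coverability}\label{sec:model}

There are $K\ge2$ actions, with $K$ finite. Let $\Hc_t$ be generated by $(X_i,A_i,R_i)_{i\le t}$. In round $t$, a context $X_t\in\X$ is drawn from a law $P_t$, an action $A_t$ is drawn from a known logging policy $h_t(\cdot\mid X_t)$, and a reward $R_t\in[0,1]$ is drawn from a kernel with mean $r_t(X_t,A_t)$. Each of these three laws may depend on $\Hc_{t-1}$ in any way. An \emph{environment} is a rule for choosing $P_t$ and the reward kernel from the history.

Let $\Pi$ be a class of deterministic policies (Remark~\ref{rem:random} treats randomized ones). The targets are
\[
\widetilde\nu_t(\pi):=\frac1t\sum_{i=1}^t\nu_i(\pi),\qquad \nu_i(\pi):=\int r_i(x,\pi(x))\,P_i(dx).
\]
This is the estimand of \cite[Section 3]{wwrkm}. If the environment reacts only to past contexts, it is the counterfactual value of having used $\pi$ throughout. Otherwise it averages the values of switching to $\pi$ for one round.

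Let $M_t:=P_1\vee\dots\vee P_t$ be the smallest measure dominating $P_1,\dots,P_t$, and let $M_0:=0$. The \emph{pathwise coverability} is its total mass,
\[
\Lambda_t:=M_t(\X)=\int\max_{i\le t}\frac{dP_i}{d\mu}\,d\mu ,
\]
where $\mu$ is any dominating measure. It is a random, unobservable version of the coverability coefficient of Xie et al.\ \cite{xie}. We always have $1\le\Lambda_t\le t$, and the following bounds are immediate.
\begin{itemize}
\item For iid contexts, $\Lambda_t=1$, whatever the rewards and logging policies do.
\item If $P_1,\dots,P_t$ take at most $k$ values, then $\Lambda_t\le k$. Both the regimes and the switches may be chosen adaptively.
\item If every $P_i$ has density at most $1/\sigma$ with respect to an unknown probability measure, then $\Lambda_t\le1/\sigma$. No mixing is needed.
\item In general, $\Lambda_t\le1+\sum_{i=2}^t\mathrm{TV}(P_i,P_{i-1})$.
\item If $P_i=N(m_i,1)$, then $\Lambda_t\le1+(\max_{i\le t}m_i-\min_{i\le t}m_i)/\sqrt{2\pi}$. This is of order $\sqrt{\log t}$ for a stationary autoregression and $\sqrt t$ for a random walk.
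\end{itemize}

\subsection{Desiderata for uniform inference under drift}

We seek bounds $L_t(\pi)$ and $U_t(\pi)$ with three properties.
\begin{enumerate}
\item \textbf{Valid in every environment:} for all environments and logging policies,
\begin{equation}\label{eq:valid}
\PP\big(\forall t\ge1,\ \forall\pi\in\Pi:\ L_t(\pi)\le\widetilde\nu_t(\pi)\le U_t(\pi)\big)\ge1-\alpha .
\end{equation}
\item \textbf{Free of side information:} the procedure is given no drift budget, mixing rate, reference measure, or bound on the importance weights.
\item \textbf{Narrow under actual drift:} the width degrades gradually between the iid case $\Lambda_t=1$ and the worst case $\Lambda_t=t$.
\end{enumerate}

\paragraph{Why not estimate $\Lambda_t$?} Each $P_i$ is sampled once, and any observed sequence of contexts could have been deterministic. A log with $t$ distinct contexts is thus always compatible with $\Lambda_t=t$. We need a different statistic, one that suffices for validity and is small whenever $\Lambda_t$ is.

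\subsection{Outline and contributions}

Section~\ref{sec:warm} shows that, for every VC class, uniform martingale deviations are at most of order $\sqrt{\Lambda_tt}$ up to logarithms (Theorem~\ref{thm:vc}). That bound is not observable. Section~\ref{sec:nov} introduces an observable substitute, the \emph{novelty} of a block of contexts, and shows that it controls unobserved contexts in every environment (Theorem~\ref{thm:cert}).

Section~\ref{sec:cs} contains the main result. Theorem~\ref{thm:main} gives a CS satisfying \eqref{eq:valid} for every VC class. If the class is \emph{tame} (Section~\ref{sec:tame}) and the propensities are at least $\eta_t$, its width is at most $\sqrt{\Lambda_t/(\eta_tt)}$ up to class-dependent polylogarithmic factors. Theorem~\ref{thm:lower} gives a matching lower bound for threshold policies. All proofs are in Appendix~\ref{app}.

\subsection{Related work}

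The closest work is that of Mineiro and Howard \cite{mh}, who proposed keeping validity in all environments while letting the width depend on the instance. They treat distribution functions, and their width guarantee is relative to a prespecified reference measure. Hultberg et al.\ \cite{hzr} give a framework for simultaneous anytime-valid bounds under dependence, whose distribution function bands pay a logarithmic cost on continuous iid data. Uniform off-policy bounds with iid contexts appear in \cite{zhan,jin}. Molitor \cite{molitor} treats finite classes with constant values.

Our proofs borrow several ideas from online learning.
\begin{itemize}
\item Lemma~\ref{lem:fixed} is the coupling argument for smoothed adversaries \cite{hrs,bdgr}.
\item Block et al.\ \cite{brs} and Blanchard \cite{blanchard} showed that a smoothed adversary with a fixed unknown base measure can rarely visit new regions. Blanchard combined this with covers on a dyadic time grid to obtain regret of order $\sqrt{t/\sigma}$ up to logarithms. Proposition~\ref{prop:nov} and our chaining over time are modeled on these arguments.
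\item The predictor in the proof of Theorem~\ref{thm:cert} counts shattered sets as in \cite{ahhm} and abstains as in \cite{ghms,yb,begny}. We encode its runs by their mistakes as in \cite{bps}. Tameness is related to the reduction dimension of \cite{yb}.
\end{itemize}
Those works bound errors on observed points. A CS must also account for the unobserved part of each $P_i$, and must do so when smoothness fails. To our knowledge, Theorems~\ref{thm:vc}--\ref{thm:lower} are new.

\subsection{Notation}

Fix $\alpha\in(0,1)$ and put $\ell_t:=\log(3t/\alpha)$. We write $c$ for absolute constants, $a\lesssim b$ for $a\le cb$, and $\|\mu\|$ for the mass of a measure. Let
\[
\Cc:=\{\pi^{-1}(a):\pi\in\Pi,\ a\text{ an action}\},
\]
and assume throughout that $\Cc$ has VC dimension at most $d$, where $1\le d<\infty$. For a set of times $I$, let $N_I(D):=\sum_{i\in I}\1(X_i\in D)$.

For $s\ge1$, let $n_s$ be the largest power of two dividing $s$, and put $s^-:=s-n_s$ and $I_s:=(s,s+n_s]$. A \emph{dyadic block} is a set of times $(qn,(q+1)n]$, where $n$ is a power of two and $q\ge0$ is an integer. The binary expansion of $i-1$ shows that, for $i$ in this block,
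\begin{equation}\label{eq:binary}
\{s\ge1:\ n\mid s,\ i\in I_s\}=\{\text{nonzero terms of the sequence } qn,\ (qn)^-,\ ((qn)^-)^-,\dots\}.
\end{equation}

We take $\X$ to be standard Borel and $\Pi$ to have a jointly Borel parametrization by a standard Borel space. The suprema and selections below are then universally measurable.

\section{Warmup: a uniform martingale inequality for VC classes}\label{sec:warm}

We first set aside actions, rewards and observability.

\begin{theorem}[VC inequality with pathwise coverability]\label{thm:vc}
In every environment, with probability at least $1-\alpha$, for all $t\ge1$,
\[
\sup_{C\in\Cc}\Big|\sum_{i=1}^t\big(\1(X_i\in C)-P_i(C)\big)\Big|\lesssim\sqrt{d\,\Lambda_t\,t\,\ell_t^3}.
\]
\end{theorem}

The bounds of \cite{hrs,bdgr} need a dominating measure that is fixed before the data are drawn, whereas $M_t$ depends on the data. The proof splits each $P_i$ according to when its mass first entered $M_i$. The mass that entered during $(s^-,s]$ is known at time $s$, so it serves as a fixed dominating measure during $I_s$.

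\section{Certifying agreement on unobserved contexts}\label{sec:nov}

Suppose that two sets agree on all past contexts. We want to bound the conditional probability that they disagree during the next block. Counting their observed disagreements is not enough, because sets chosen in hindsight may differ exactly on the contexts that were not drawn. It turns out to be enough to count points in a somewhat larger family of sets.

\subsection{The novelty of a block}

A \emph{sample} is a finite set $S\subset\X\times\{0,1\}$. It is \emph{realizable} if some $C\in\Cc$ has $\1(x\in C)=y$ for all $(x,y)\in S$. Fix one of two rules for calling a sample \emph{admissible}:
\begin{itemize}
\item the \emph{exact rule}: $S$ is realizable;
\item the \emph{local rule}: every subset of $S$ with at most $d+1$ elements is realizable.
\end{itemize}
Under either rule, realizable samples are admissible, and so are subsets of admissible samples.

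A tuple $z=(z_1,\dots,z_k)$ of contexts is \emph{free given $S$} if $S\cup\{(z_j,y_j):j\le k\}$ is admissible for every $y\in\{0,1\}^k$. A free tuple has distinct entries and length at most $d$. Define
\[
E(S,z):=\{x:\ (z,x)\text{ is free given }S\},\qquad J_s:=\lceil4d\log(s+2)\rceil,
\]
\[
\Dc_s:=\{C\triangle C':C,C'\in\Cc\}\ \cup\ \{E(S,z):|S|\le J_s,\ z\text{ of length at most }d\}.
\]
The \emph{novelty} of an interval $B=(s,u]$ is
\begin{equation}\label{eq:kappa}
\kappa_B:=\max_{D\in\Dc_s}\big\{N_B(D)-N_{(0,s]}(D)\big\}\ \ge0 .
\end{equation}
It is large when some region receives many more contexts during $B$ than in the whole past. It depends only on $\Pi$ and the observed contexts. Put
\[
\rho_B:=22J_s(\kappa_B+d+\ell_u).
\]

\begin{theorem}[Observable bound on unobserved disagreement]\label{thm:cert}
In every environment, the following holds with probability at least $1-\alpha/2$. For every dyadic block $B=(s,u]$ and all $C,C'\in\Cc$ that agree on $X_1,\dots,X_s$,
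\[
\sum_{i\in B}P_i(C\triangle C')\le2\rho_B .
\]
\end{theorem}

Novelty is in turn controlled by coverability. Let $v_t$ be the larger of $d$ and the VC dimension of $\Dc_{2t}$.

\begin{proposition}[Total novelty]\label{prop:nov}
In every environment, with probability at least $1-\alpha/2$, for all $t\ge1$ and all powers of two $n\le2t$,
\[
\sum_{q\ge0:\ qn<t}\kappa_{(qn,\ (q+1)n\wedge t]}\ \lesssim\ \ell_t\Big(n\Lambda_t+\frac{v_t\ell_t\,t}{n}\Big).
\]
\end{proposition}

\subsection{Tame policy classes}\label{sec:tame}

The \emph{disagreement region} of a sample $S$ is the set of $x$ for which both $S\cup\{(x,0)\}$ and $S\cup\{(x,1)\}$ are realizable. We call $\Pi$ \emph{tame} if the disagreement regions of samples with at most $d$ elements form a class of finite VC dimension $d^\star$.

\begin{proposition}\label{prop:tame}
Let $t\ge2$.
\begin{enumerate}
\item[(a)] If $\Pi$ is tame, then under the local rule $v_t=O(\log^{d+1}t)$, with a constant depending only on $d$ and $d^\star$.
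\item[(b)] Every parametric family of policies that is definable in an o-minimal expansion of the real field has finite VC dimension and is tame.
\item[(c)] Suppose $\X\subset\RR^m$ and that $\pi_\vartheta(x)$, $\vartheta\in\RR^p$, is determined by the signs of $k$ polynomials in $(x,\vartheta)$ of degree at most $\Delta$, where $\Delta\ge2$. Then one can take $d\lesssim p\log(k\Delta)+\log K$, and under the exact rule $v_t\lesssim pm^2J_{2t}^2\log(J_{2t}k\Delta)$.
\end{enumerate}
\end{proposition}

Part (b) includes fixed architectures with sigmoid and softmax units \cite{wilkie}. Part (c) includes linear rules, decision trees and ReLU networks, with bounds polynomial in the size of the model.

\section{Confidence sequences for a policy class}\label{sec:cs}

At each time $s\ge0$, group the policies by their actions on $X_1,\dots,X_s$ and choose one representative of each group, using only these contexts. Write $\pi_s$ for the representative of $\pi$. There are at most $(s+1)^{Kd}$ groups, and $\pi_0$ does not depend on $\pi$.

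We compare $\pi_s$ with $\pi_{s^-}$ on the rounds in $I_s$, when both are already known. Put $I_0:=\{1,2,\dots\}$ and $w_i(\pi):=\1(A_i=\pi(X_i))/h_i(A_i\mid X_i)$. Define $\theta_{0,i}:=w_i(\pi_0)R_i$ and, for $s\ge1$ and $i\in I_s$,
\[
\theta_{s,i}:=\1\big(\pi_s(X_i)\ne\pi_{s^-}(X_i)\big)\,\big[w_i(\pi_s)R_i+w_i(\pi_{s^-})(1-R_i)-1\big].
\]
This is the difference pseudo-outcome of \cite[Section 3.1]{wwrkm}, set to zero where the two policies agree. Let
\[
\gamma_s:=Kd\log(s+1)+\log\frac{4(s+2)^2}{\alpha},\qquad
\Bd_s(V):=\min_{m\in\{2,3,\dots\}}\Big\{\frac Vm+m(\gamma_s+2\log m)\Big\}.
\]
For a power of two $n\le t$, put $u:=n\lfloor t/n\rfloor$ and
\begin{equation}\label{eq:L}
L_t^{(n)}(\pi):=\frac1t\sum_{s\in\{0,n,\dots,u-n\}}\bigg[\sum_{i\in I_s,\,i\le u}\theta_{s,i}-\Bd_s\Big(\sum_{i\in I_s,\,i\le u}\theta_{s,i}^2\Big)-K\rho_{(s,s+n]}\bigg].
\end{equation}
Finally, let $L_t(\pi):=0\vee\max_nL_t^{(n)}(\pi)$ and $U_t(\pi):=1-\bar L_t(\pi)$. Here and below, a bar means that every $R_i$ is replaced by $1-R_i$.

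\begin{theorem}[Policy-uniform CS under drift]\label{thm:main}
Assume the setting of Section~\ref{sec:model}, with $\Cc$ of VC dimension at most $d$.
\begin{enumerate}
\item[(a)] The bounds $L_t,U_t$ satisfy \eqref{eq:valid} for every environment and all logging policies.
\item[(b)] Suppose that $h_i(a\mid x)\ge\eta_t$ for all $i\le t$, $a$ and $x$, where $(\eta_t)$ is a positive deterministic sequence. Then in every environment, with probability at least $1-\alpha$, for all $t\ge1$,
\begin{equation}\label{eq:width}
\sup_{\pi\in\Pi}\big(U_t(\pi)-L_t(\pi)\big)\lesssim Kd\,\ell_t^2\sqrt{\frac{\Lambda_t}{t}\Big(\frac1{\eta_t}+v_t\ell_t\Big)} .
\end{equation}
\end{enumerate}
In particular, for a fixed tame class and the local rule, the bound in (b) is $\sqrt{\Lambda_t/(\eta_tt)}$ times a factor polylogarithmic in $t/\alpha$.
\end{theorem}

For a tame class and a constant exploration floor, the width is therefore at most $t^{-1/2}$ up to logarithms in the autoregressive example of Section~\ref{sec:model}, and at most $t^{-1/4}$ up to logarithms for the random walk. The same procedure attains both, and the rewards may drift arbitrarily.

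\begin{remark}[Selecting a policy]
One may stop at any time $t$ and choose $\widehat\pi$ to maximize $L_t$. On the event in \eqref{eq:valid}, $L_t(\widehat\pi)$ is a lower bound on $\widetilde\nu_t(\widehat\pi)$, and $\sup_\pi\widetilde\nu_t(\pi)-\widetilde\nu_t(\widehat\pi)$ is at most the left side of \eqref{eq:width}.
\end{remark}

\begin{remark}[Randomized policies]\label{rem:random}
Append an independent uniform variable to each context. By inverse transform sampling, a randomized policy becomes a deterministic policy on $\X\times[0,1]$. This changes neither its value nor $\Lambda_t$, and it preserves definability. Theorem~\ref{thm:main} thus covers softmax policies with definable scores.
\end{remark}

\subsection{A matching lower bound}

\begin{theorem}[The coverability rate is necessary]\label{thm:lower}
Let $\Pi$ consist of the policies $\pi^\vartheta(x)=\1(x\le\vartheta)$ on $\X=[0,1]$, and let $h_i(1\mid x)=\eta\le1/2$ for all $i$ and $x$. Fix integers $t$ and $1\le k\le\eta t$. Let $[L(\pi),U(\pi)]$ be any band, computed from $t$ rounds, that covers all $\widetilde\nu_t(\pi)$ simultaneously with probability at least $1-\alpha$ in every environment. Then there is an environment with independent rounds and $\Lambda_t=k$ in which
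\[
\PP\bigg(\sup_\pi\big(U(\pi)-L(\pi)\big)\ge\frac1{120}\sqrt{\frac{k}{\eta t}}\bigg)\ge\max\Big\{\frac1{16},\,1-e^{-k/128}\Big\}-2\alpha .
\]
\end{theorem}

The band may know $t$, $k$ and $\eta$. For $\alpha<1/48$ the right side exceeds $\alpha$, so the joint dependence of \eqref{eq:width} on $\Lambda_t$, $\eta_t$ and $t$ is optimal for thresholds, up to logarithms. The proof uses validity in an environment whose reward means depend on past rewards, as Section~\ref{sec:model} allows.

\paragraph{Comparison with prior work.}
\begin{itemize}
\item \textbf{WWRKM.} The time-varying CSs of \cite{wwrkm} concern one policy, and their width does not involve $\Lambda_t$. Theorem~\ref{thm:lower} shows that a factor $\sqrt{\Lambda_t}$ is unavoidable once the class contains the thresholds.
\item \textbf{MH.} The bands of \cite{mh} depend only logarithmically on smoothness, measured against a reference measure chosen in advance. In the environments of Theorem~\ref{thm:lower}, each $P_i$ has density at most $k$ with respect to a probability measure that the analyst is not told. Logarithmic dependence is therefore impossible in our problem without such a reference.
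\end{itemize}

\begin{table}[h]
\centering
\caption{Anytime-valid off-policy bounds.}
\begin{tabular}{|l|c|c|c|c|}
\hline
& \cite[Thm.~2]{wwrkm} & \cite{molitor} & \cite{mh} & Thm.~\ref{thm:main}\\
\hline
Uniform over & one policy & finite class & CDF values & VC class\\
Time-varying target & \checkmark & & \checkmark & \checkmark\\
Valid with unbounded weights & \checkmark & \checkmark & \checkmark & \checkmark\\
No reference measure & \checkmark & \checkmark & & \checkmark\\
\hline
\end{tabular}
\end{table}

\section{Summary \& extensions}

For tame policy classes, one CS is valid in every environment and has width at most $\sqrt{\Lambda_t/(\eta_tt)}$ up to polylogarithmic factors. This rate cannot be improved for thresholds. Theorem~\ref{thm:cert} involves no actions or rewards, so it applies to any dependent sequence of observations.

We have not optimized the constants, the logarithms, or the dependence on $K$ and $d$, and we do not claim that tameness is necessary. The maximization in \eqref{eq:kappa} may be expensive. Validity is preserved if $\kappa_B$ is replaced by any upper bound, so tractable relaxations for particular classes would be useful. Finally, although contexts may depend on past actions, our estimand is a one-round value. Long-run values in Markov decision processes are not covered.

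\appendix
\section{Proofs of the main results}\label{app}

\subsection{Standard facts and two technical lemmas}

We use the following facts, in which $v\ge1$.
\begin{enumerate}
\item[(F1)] (Sauer.) A class of VC dimension at most $v$ has at most $\sum_{j\le v}\binom mj\le(m+1)^v$ traces on $m$ points. Consequently its $k$-fold intersections have VC dimension $O(vk\log(2k))$, its symmetric differences have VC dimension $O(v)$, and a union of $k$ such classes has VC dimension $O(v+\log k)$.
\item[(F2)] (Haussler \cite{haussler}.) In such a class, a family of sets whose pairwise symmetric differences have probability greater than $\epsilon$ has at most $e(v+1)(2e/\epsilon)^v$ members.
\item[(F3)] (\cite[Theorem 5.1]{bbl}.) Let $\widehat P$ be the empirical law of $m$ iid draws from $P$, and let a class have at most $T$ traces on any $2m$ points. With probability at least $1-\delta$, all its members satisfy $\widehat P(D)-P(D)\le2\sqrt{\widehat P(D)\log(4T/\delta)/m}$.
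\item[(F4)] (Freedman \cite{freedman}.) Consider a sum of martingale differences bounded by $a$ in absolute value. The probability that its predictable variance is at most $\sigma^2$ while its absolute value exceeds $\sqrt{2\sigma^2g}+ag$ is at most $2e^{-g}$.
\item[(F5)] (Ville.) A nonnegative supermartingale started at one ever reaches $1/\delta$ with probability at most $\delta$.
\end{enumerate}

\begin{lemma}[Fixed dominating measure]\label{lem:fixed}
Let $\mu$ be a measure on $\X$ with $\|\mu\|\le n$. Let $Z_1,\dots,Z_n$ be an adapted sequence in $\X\cup\{\dagger\}$ whose conditional laws, restricted to $\X$, are $Q_i\le\mu$. Let $\Gc$ be a class of subsets of $\X$ of VC dimension at most $v$, and put $Q_I:=\sum_{i\in I}Q_i$. With probability at least $1-\delta$, for all $D\in\Gc$ and all intervals $I\subset\{1,\dots,n\}$,
\[
\Big|\sum_{i\in I}\1(Z_i\in D)-Q_I(D)\Big|\le\sqrt{b\,Q_I(D)}+b,\qquad b:=cv\log(2n/\delta).
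\]
\end{lemma}

\begin{proof}
Add a unit mass at $\dagger$ to $\mu$ and normalize, obtaining a probability measure $\mu'$. Each conditional law has density at most $2n$ with respect to $\mu'$. We may therefore generate $Z_i$ by rejection sampling from $k:=\lceil2n\log(3n/\delta)\rceil$ fresh draws from $\mu'$, each accepted with probability $1/(2n)$, and sample it directly if all are rejected. With probability at least $1-\delta/3$, the $Z_i$ then form a subsequence of $m:=nk$ iid draws from $\mu'$.

By (F2), there is $\Gc'\subset\Gc$ with $\log|\Gc'|\lesssim v\log m$ such that every $D\in\Gc$ has some $D'\in\Gc'$ with $\mu'(D\triangle D')\le1/m$. Then $Q_I(D\triangle D')\le2n^2/m\le1$. By (F1) and (F3), with probability at least $1-\delta/3$, every such set $D\triangle D'$ contains $O(v\log m+\log(1/\delta))$ of the $m$ draws.

It remains to treat $D'\in\Gc'$. Apply (F4) with $a=1$, noting that the predictable variance is at most $Q_I(D')$. Take a union bound over $D'$, $I$ and $\sigma^2\in\{1,\dots,n\}$ with total failure probability $\delta/3$. Since $\log m\lesssim\log(2n/\delta)$, the lemma follows.
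\end{proof}

We now split $P_i$ by the time at which its mass entered $M_i$. For $s\ge1$ and $i\in I_s$, put
\[
\mu_s:=M_s-M_{s^-},\qquad Q_i^s:=P_i\wedge M_s-P_i\wedge M_{s^-}.
\]
Then $0\le Q_i^s\le\mu_s$ and $\|\mu_s\|=\Lambda_s-\Lambda_{s^-}\le n_s$. By \eqref{eq:binary} with $n=1$, we have $\sum_{s\ge1:\,i\in I_s}Q_i^s=P_i\wedge M_{i-1}\le P_i$.

Using independent auxiliary randomness, give round $i$ the \emph{tag} $s$ with probability $(dQ_i^s/dP_i)(X_i)$, and leave it untagged with the remaining probability. Adding the tags to the filtration does not change the conditional laws of the data. For $I\subset I_s$, let $N_I^s(D)$ count the rounds $i\in I$ with tag $s$ and $X_i\in D$, and let $Q_I^s:=\sum_{i\in I}Q_i^s$.

For a power of two $n$, call a round \emph{$n$-young} unless it has a tag divisible by $n$. By \eqref{eq:binary}, a round $i\in(qn,(q+1)n]$ is $n$-young with conditional probability
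\[
p_i^{(n)}=1-\|P_i\wedge M_{qn}\|\le\Lambda_i-\Lambda_{qn}.
\]
Summing block by block gives
\begin{equation}\label{eq:young}
\sum_{i\le t}p_i^{(n)}\le n\Lambda_t .
\end{equation}
For a power of two $m$, call $\{1\le s<t:n_s=m\}$ the \emph{level} $m$. There are $O(\ell_t)$ nonempty levels. Within a level, the intervals $(s^-,s]$ are disjoint, and so are the intervals $I_s$. Hence
\begin{equation}\label{eq:level}
\text{level $m$ has at most $t/m$ members, and }\sum_{s\text{ in level }m}\|\mu_s\|\le\Lambda_t .
\end{equation}

\begin{lemma}[Growing dominating measure]\label{lem:tags}
For $s\ge1$, let $\Gc_s$ be a fixed class of VC dimension at most $v'_s$, where $v'_s\ge1$. With probability at least $1-\alpha/2$, both of the following hold.
\begin{enumerate}
\item[(i)] For all $s\ge1$, $D\in\Gc_s$ and intervals $I\subset I_s$, we have $|N_I^s(D)-Q_I^s(D)|\le\sqrt{b_sQ_I^s(D)}+b_s$, where $b_s:=cv'_s\ell_s$.
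\item[(ii)] For all $t$ and all powers of two $n$, at most $2n\Lambda_t+\log(8n/\alpha)$ of the first $t$ rounds are $n$-young.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), condition on the past at time $s$, which fixes $\mu_s$. For $i\in I_s$, let $Z_i:=X_i$ if round $i$ has tag $s$, and $Z_i:=\dagger$ otherwise. Apply Lemma~\ref{lem:fixed} with $\delta=\alpha/(8s^2)$.

For (ii), the process $\exp\sum_{i\le t}\big(\1(i\text{ is $n$-young})-2p_i^{(n)}\big)$ is a supermartingale, because $1+(e-1)p\le e^{2p}$. Apply (F5) with $\delta=\alpha/(8n)$ and use \eqref{eq:young}. Each part fails with total probability at most $\alpha/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vc}}

Work on the event of Lemma~\ref{lem:tags} with $\Gc_s=\Cc$. Fix $t$, put $b:=cd\ell_t\ge1$, and let $n$ be the power of two with $n\le\sqrt{bt/\Lambda_t}<2n$. If $n>t$, then $\sqrt{b\Lambda_tt}>t$ and the claim is trivial. Otherwise, write the sum in the theorem as
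\[
\sum_{1\le s<t,\ n\mid s}\Big(N^s_{I_s\cap(0,t]}(C)-Q^s_{I_s\cap(0,t]}(C)\Big)+(\text{contribution of $n$-young rounds}).
\]
By \eqref{eq:young} and (ii), the last term is $O(n\Lambda_t+\ell_t)$. By (i), term $s$ is at most $\sqrt{bn_s\|\mu_s\|}+b$ in absolute value. By Cauchy--Schwarz and \eqref{eq:level}, the square roots sum to at most $\sqrt{b\Lambda_tt}$ on each level. There are at most $t/n$ terms, so the total is
\[
O\big(\ell_t\sqrt{b\Lambda_tt}+bt/n+n\Lambda_t+\ell_t\big)=O\big(\ell_t\sqrt{b\Lambda_tt}\big).\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:cert}}

Fix a dyadic block $B=(s,u]$ and condition on $\Hc_s$. Put $J:=J_s$, $\kappa:=\kappa_B$ and $\delta:=\alpha/(4u^3)$, and note that $J\ge\max(3,2d)$. Choose one member of $\Cc$ for each trace on $X_1,\dots,X_s$, and let $C^\circ$ be the one with the same trace as $C$. We show that, with probability at least $1-\delta$,
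\begin{equation}\label{eq:goal}
\sum_{i\in B}P_i(C\triangle C^\circ)\le\rho_B\quad\text{for all }C\in\Cc .
\end{equation}
The theorem follows from the triangle inequality and a union bound, since at most $u$ blocks end at $u$ and $\sum_u\alpha/(4u^2)\le\alpha/2$. The proof has four steps.

\paragraph{Step 1: A predictor that rarely abstains on observed contexts.}
For a sample $S$, let $\Fc(S)$ be the family of sets $F\subset\{1,\dots,s\}$ such that the tuple $X_F=(X_j)_{j\in F}$ is free given $S$. If $S$ is admissible, then $1\le|\Fc(S)|\le(s+1)^d$, and we define
\[
f_S(x):=\frac1{|\Fc(S)|}\sum_{F\in\Fc(S)}\1\big(x\in E(S,X_F)\big).
\]
In state $S$, the predictor abstains on $x$ if $f_S(x)>1/2$. Otherwise it predicts the label $y$ for which $\Fc_y:=\Fc(S\cup\{(x,y)\})$ is larger, breaking ties in favor of $0$.

Both $\Fc_0$ and $\Fc_1$ are contained in $\Fc(S)$, and their intersection has exactly $f_S(x)|\Fc(S)|$ members. So $|\Fc_0|+|\Fc_1|\le(1+f_S(x))|\Fc(S)|$. It follows that
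\begin{equation}\label{eq:shrink}
|\Fc_{1-y}|\le\tfrac34|\Fc(S)|\quad\text{whenever the predictor predicts $y$.}
\end{equation}

Next, let $j\le s$, $F\in\Fc(S)$ and $X_j\in E(S,X_F)$. Then $j\notin F$ and $F\cup\{j\}\in\Fc(S)$. Each member of $\Fc(S)$ arises from at most $d$ such pairs $(F,j)$, so $\sum_{j\le s}f_S(X_j)\le d$. If $|S|\le J$, then $f_S$ is an average of indicators of members of $\Dc_s$, and \eqref{eq:kappa} gives $\sum_{i\in B}f_S(X_i)\le\kappa+d$. Therefore, for every admissible $S$ with $|S|\le J$,
\begin{equation}\label{eq:abstain}
\#\{i\in B:\text{ the predictor in state $S$ abstains on }X_i\}\le2(\kappa+d).
\end{equation}
This holds even if the points of $S$ are never observed.

\paragraph{Step 2: Running the predictor on observed and ghost contexts.}
Let $(X_i')_{i\in B}$ be conditionally independent given all the data, with laws $P_i$. Given $\Hc_{i-1}$ and the earlier ghosts, $X_i$ and $X_i'$ are iid with law $P_i$.

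For $C\in\Cc$, start from $S=\emptyset$. In round $i$, apply the predictor in its current state to both $X_i$ and $X_i'$. If it predicts a label other than the one given by $C$, add the first such point to $S$ with its correct label. The state stays realizable, so by \eqref{eq:shrink} there are at most $d\log(s+1)/\log(4/3)\le J$ rounds with a mistake.

A \emph{script} is a set of at most $J$ rounds of $B$, each marked ``observed'' or ``ghost''. A script drives the state without reference to $C$: in a listed round, add the marked point with the label opposite to its prediction. The update is skipped if the predictor abstains or if the result is inadmissible. There are at most $(2|B|+1)^J$ scripts, and the run for each $C$ coincides with the run of some script.

\paragraph{Step 3: Comparing ghost and observed counts.}
Fix a script and a representative $C^\circ$. The number of such pairs is at most $T:=(3u)^{3J/2}$. Let $O_i$ be the set of $x$ on which the predictor in round $i$ either abstains or disagrees with $C^\circ$. This set is predictable. Put
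\[
Y':=\sum_{i\in B}\1(X_i'\in O_i),\qquad Y:=\sum_{i\in B}\1(X_i\in O_i).
\]
Since $(1+p/2)(1-p/2)\le1$ for $p=P_i(O_i)$, we have $\EE[(3/2)^{Y'}(1/2)^Y]\le1$. By Markov's inequality, there is an event $\mathcal E$ of probability at least $1-\delta/2$ on which $Y'\le2Y+3\log(2T/\delta)$ for all pairs.

Now take any $C$, together with its script and its representative.
\begin{itemize}
\item If $X_i'\in C\triangle C^\circ$, then either $X_i'\in O_i$ or round $i$ has a mistake.
\item If $X_i\in O_i$, then the predictor abstains on $X_i$, or $X_i\in C\triangle C^\circ$, or round $i$ has a mistake.
\end{itemize}
The run visits at most $J+1$ states. Also $N_B(C\triangle C^\circ)\le\kappa$, because this set contains none of $X_1,\dots,X_s$. By \eqref{eq:abstain}, on $\mathcal E$ every $C$ satisfies
\begin{equation}\label{eq:ghost}
\sum_{i\in B}\1(X_i'\in C\triangle C^\circ)\le G:=J+2\big[2(J+1)(\kappa+d)+\kappa+J\big]+3\log(2T/\delta).
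\end{equation}

\paragraph{Step 4: Removing the ghosts.}
The bound $G$ depends only on the data. Condition on data for which some $C$ has $m:=\sum_{i\in B}P_i(C\triangle C^\circ)>2G+1$. The left side of \eqref{eq:ghost} is then a sum of independent indicators, with mean $m$ and variance at most $m$. By Cantelli's inequality it is at least $m-\sqrt m\ge(m-1)/2>G$ with probability at least $1/2$. So $\mathcal E$ fails with conditional probability at least $1/2$, and such data have probability at most $\delta$.

Finally, $\log T\le\frac32J\ell_u$ and $\log(2/\delta)\le3\ell_u\le J\ell_u$. Hence
\[
2G+1=8(J+1)(\kappa+d)+4\kappa+6J+6\log(2T/\delta)+1\le13J(\kappa+d)+22J\ell_u\le\rho_B,
\]
which proves \eqref{eq:goal}. \qed

\subsection{Proof of Proposition~\ref{prop:nov}}

Work on the event of Lemma~\ref{lem:tags} with $\Gc_s=\Dc_{2s}$. Fix $t$ with $v_t<\infty$, fix $n$, and put $b:=cv_t\ell_t$.

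Consider $B=(qn,(q+1)n\wedge t]$ and $D\in\Dc_{qn}$. Every round of $B$ is either $n$-young or has a tag $s$ from the set in \eqref{eq:binary}. For such an $s$ we have $B\subset I_s$ and $qn<2s$, so $D\in\Gc_s$. Put $A:=(s,qn]$. By (i) and the inequality $\sqrt{bQ}\le(b+Q)/2$,
\[
N_B^s(D)-N_A^s(D)\le2Q_B^s(D)-\tfrac12Q_A^s(D)+3b\le\int\big(2\phi_B-\tfrac12\phi_A\big)_+\,d\mu_s+3b,
\]
where $\phi_I:=dQ_I^s/d\mu_s$. The right side does not depend on $D$. Each round has at most one tag, so $N_{(0,qn]}(D)\ge\sum_sN_{(s,qn]}^s(D)$. Thus $\kappa_B$ is at most the number of $n$-young rounds in $B$ plus the sum over $s$ of the right side.

Now fix $s$ and a point $x$, and let $B$ run through the blocks contained in $I_s$, in order. We have $0\le\phi_B(x)\le n$, and $\phi_A(x)$ is the sum of the earlier values of $\phi_B(x)$. The integrand vanishes once $\phi_A(x)\ge4n$, and the values of $\phi_B(x)$ before then sum to at most $5n$. So the integrals sum over $B$ to at most $10n\|\mu_s\|$.

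Within one level, each block lies in at most one $I_s$, and at most $t/n$ blocks have $q\ge1$. By \eqref{eq:level} and (ii),
\[
\sum_B\kappa_B\le2n\Lambda_t+\log(8n/\alpha)+O(\ell_t)\,\big(10n\Lambda_t+3bt/n\big).
\]
Since $n\le2t$, this is the claimed bound. \qed

\subsection{Proof of Proposition~\ref{prop:tame}}

Put $J:=J_{2t}$. By (F1), it suffices to bound the VC dimension of the sets $E(S,z)$ in parts (a) and (c).

(a) If $z$ is not free given $S$, then $E(S,z)$ is empty. Otherwise, under the local rule, $E(S,z)$ is the intersection of the disagreement regions of all samples $S'$ with $|S'|\le d$ that are contained in $S\cup\{(z_j,y_j)\}_j$ for some labeling $y$. There are at most $(J+2d+1)^d$ such samples. Now apply (F1).

(b) Every definable family in an o-minimal structure has finite VC dimension \cite[Chapter 5]{vdd}. This applies to $\Cc$. Realizability of a sample of fixed size is a first-order condition, so it also applies to the disagreement regions.

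(c) We use two facts.
\begin{itemize}
\item A family with $r$ real parameters, defined by the signs of $k'$ polynomials of degree at most $\Delta'$, has VC dimension at most $2r\log_2(8ek'\Delta')$ \cite{gj}.
\item An existential formula with $p$ quantified variables, $r$ free variables and $k'$ polynomials of degree at most $\Delta$ is equivalent to a quantifier-free formula with $(k'\Delta)^{O(pr)}$ polynomials of degree $(k'\Delta)^{O(p)}$ \cite{renegar}.
\end{itemize}
The first fact and (F1) give the bound on $d$. For $v_t$, fix the sizes of $S$ and $z$ and the labels in $S$; there are $2^{O(J)}$ choices. The statement $x\in E(S,z)$ is a conjunction of at most $2^{d+1}$ existential formulas, each with $r=O(mJ)$ and $k'=O(Jk)$. Eliminate the quantifiers and regard the points of $S$ and $z$ as parameters. The first fact gives VC dimension $O(pm^2J^2\log(Jk\Delta))$, and (F1) accounts for the $2^{O(J)}$ choices. \qed

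\subsection{Proof of Theorem~\ref{thm:main}}

Step 1 proves part (a). Steps 2--4 prove part (b).

\paragraph{Step 1: Validity.}
Put $\Delta_{0,i}:=\nu_i(\pi_0)$ and $\Delta_{s,i}:=\nu_i(\pi_s)-\nu_i(\pi_{s^-})$ for $s\ge1$. Given $\Hc_{i-1}$ and $X_i$, and for a predictable policy $\pi'$, the means of $w_i(\pi')R_i$ and $w_i(\pi')(1-R_i)$ are at most $r_i(X_i,\pi'(X_i))$ and $1-r_i(X_i,\pi'(X_i))$ respectively. This remains true when a propensity is zero. Hence $\theta_{s,i}\ge-1$ and $\EE[\theta_{s,i}\mid\Hc_{i-1}]\le\Delta_{s,i}$.

Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$, for each $m\ge2$ the process
\[
u\mapsto\exp\sum_{i\in I_s,\,i\le u}\Big(\frac{\theta_{s,i}-\Delta_{s,i}}m-\frac{\theta_{s,i}^2}{m^2}\Big)
\]
is a supermartingale. Given $\Hc_s$, the pair $(\pi_s,\pi_{s^-})$ takes at most $(s+1)^{Kd}$ values as $\pi$ varies. Apply (F5) with $\delta=e^{-\gamma_s}/m^2$ and take a union bound. With probability at least $1-\alpha/4$, for all $s$, $u$ and $\pi$,
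\[
\sum_{i\in I_s,\,i\le u}\theta_{s,i}-\Bd_s\Big(\sum_{i\in I_s,\,i\le u}\theta_{s,i}^2\Big)\le\sum_{i\in I_s,\,i\le u}\Delta_{s,i}.
\]
By \eqref{eq:binary}, for $i\in B=(qn,(q+1)n]$, the terms $\Delta_{s,i}$ with $n\mid s$ and $i\in I_s$, including $s=0$, sum to $\nu_i(\pi_{qn})$. On the event of Theorem~\ref{thm:cert},
\[
\sum_{i\in B}|\nu_i(\pi_{qn})-\nu_i(\pi)|\le\sum_{i\in B}P_i(\pi_{qn}\ne\pi)=\frac12\sum_a\sum_{i\in B}P_i\big(\pi_{qn}^{-1}(a)\triangle\pi^{-1}(a)\big)\le K\rho_B .
\]
Thus $tL_t^{(n)}(\pi)\le\sum_{i\le u}\nu_i(\pi)\le t\widetilde\nu_t(\pi)$ for all $t$, $n$ and $\pi$. The mirrored bound costs another $\alpha/4$ and uses the same event from Theorem~\ref{thm:cert}. This proves (a).

\paragraph{Step 2: Reducing the width to disagreement counts.}
Fix $t$ and write $\eta,\ell,v,\Lambda$ for $\eta_t,\ell_t,v_t,\Lambda_t$. Put $H:=1/\eta+v\ell$. The width is at most one, so we may assume $\Lambda H<t$. In particular $\eta>1/t$.

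Fix $n$ and $u$ as in \eqref{eq:L}. For $s\ge1$, call a round $i\in I_s\cap(0,u]$ \emph{active} if $\pi_s(X_i)\ne\pi_{s^-}(X_i)$, and put $W_i:=w_i(\pi_s)+w_i(\pi_{s^-})$. For $s=0$, every round $i\le u$ is active and $W_i:=w_i(\pi_0)$. In an active round, $0\le W_i\le1/\eta$, because at most one of the weights is nonzero. Given $\Hc_{i-1}$ and $X_i$, its mean is $e_s:=2$ for $s\ge1$ and $e_0:=1$, and its variance is at most $2/\eta$.

Let $T_s$ be the number of active rounds and put $\Xi_s:=\sum_{i\text{ active}}(e_s-W_i)$. We have $\sum_i(\theta_{s,i}+\bar\theta_{s,i})=-\Xi_s$ for $s\ge1$, and this sum equals $u-\Xi_0$ for $s=0$. With $V_s:=\sum_i\theta_{s,i}^2$, it follows that
\begin{equation}\label{eq:decomp}
t\big(U_t(\pi)-L_t(\pi)\big)\le n+\sum_{s\in\{0,n,\dots,u-n\}}\big[\Xi_s+\Bd_s(V_s)+\Bd_s(\bar V_s)+2K\rho_{(s,s+n]}\big].
\end{equation}

Let $g:=cKd\ell$ with $c$ large. Apply (F4) to $\Xi_s$, conditioning in round $i$ on $\Hc_{i-1}$ and $X_i$. Take a union bound over $s<u\le t$, over the at most $(t+1)^{Kd}$ groups, and over the values of $T_s$. With probability at least $1-\alpha/(4t^2)$, in all these cases,
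\[
|\Xi_s|\lesssim\sqrt{T_sg/\eta}+g/\eta .
\]
These events for all $t$, and that of Proposition~\ref{prop:nov}, hold together with probability at least $1-\alpha$. The rest of the argument is deterministic on this event.

In active rounds $\theta_{s,i}^2\le1+W_i/\eta$, so $V_s\le T_s+(2T_s+|\Xi_s|)/\eta\lesssim T_s/\eta+g/\eta^2$. Also $V_s\le t/\eta^2\le t^3$. Taking $m=2\vee\lceil\sqrt{V_s/g}\rceil$ therefore gives $\Bd_s(V_s)\lesssim\sqrt{V_sg}+g$. The same holds for $\bar V_s$, and so
\begin{equation}\label{eq:link}
\Xi_s+\Bd_s(V_s)+\Bd_s(\bar V_s)\lesssim\sqrt{T_sg/\eta}+g/\eta .
\end{equation}

\paragraph{Step 3: Summing over a level.}
Let $s\ge1$ be in level $m\ge n$. The policies $\pi_s$ and $\pi_{s^-}$ agree on $X_1,\dots,X_{s^-}$, and $s^-$ is a multiple of $2m$. Their disagreement set is a union of $K$ sets of the form $C\triangle C'$, none of which contains any of these contexts. Hence
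\[
T_s\le K\,\kappa_{(s^-,\ (s^-+2m)\wedge t]} .
\]
Different $s$ in the level give different blocks. By Cauchy--Schwarz, \eqref{eq:level} and Proposition~\ref{prop:nov} with block length $2m$,
\[
\sum_{s\text{ in level }m}\sqrt{T_s}\lesssim\sqrt{\frac tm\,K\ell\Big(m\Lambda+\frac{v\ell t}m\Big)}\le\sqrt{K\ell\Lambda t}+\frac tm\,\ell\sqrt{Kv}.
\]
Sum over the $O(\ell)$ levels $m\ge n$, and use $T_0\le t$ and $\sqrt{v\ell/\eta}\le H$. The terms \eqref{eq:link} then total at most a constant times
\[
K\ell^2\sqrt{\frac{d\Lambda t}\eta}+\frac tn\Big(K\ell\sqrt{\frac{dv\ell}\eta}+\frac{Kd\ell}\eta\Big)\lesssim Kd\ell^2\Big(\sqrt{\Lambda Ht}+\frac{tH}n\Big).
\]

\paragraph{Step 4: Choosing the block length.}
Since $J_s\lesssim d\ell$ and $d\le v$, Proposition~\ref{prop:nov} gives
\[
\sum_{s\in\{0,n,\dots,u-n\}}\rho_{(s,s+n]}\lesssim d\ell^2\Big(n\Lambda+\frac{v\ell t}n\Big).
\]
Substituting in \eqref{eq:decomp}, we obtain for all $\pi$ and all powers of two $n\le t$
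\[
t\big(U_t(\pi)-L_t(\pi)\big)\lesssim Kd\ell^2\Big(\sqrt{\Lambda Ht}+n\Lambda+\frac{tH}n\Big).
\]
Because $\Lambda H<t$, the number $\sqrt{tH/\Lambda}$ lies in $[1,t]$. Taking $n$ to be the largest power of two not exceeding it gives \eqref{eq:width}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We describe one law of the data in two ways, with different targets. A valid band has to cover both.

\paragraph{Step 1: The environments.}
Put $n:=\lfloor t/k\rfloor\ge2$ and $\epsilon:=\sqrt{k/(6\eta t)}\le1/2$. For $\sigma\in\{-1,1\}^k$, let
\[
x_1:=\tfrac12,\qquad x_{j+1}:=x_j+\sigma_j2^{-j-1},\qquad\vartheta:=x_{k+1}.
\]
The $x_j$ are distinct, and for $j\le k$ we have $x_j\le\vartheta$ exactly when $\sigma_j=1$.

In environment $\mathsf E_\sigma$, the context is $x_j$ throughout regime $j$, which consists of the rounds $((j-1)n,jn]$. After round $kn$ the context stays at $x_k$. Call the last $n-1$ rounds of each regime \emph{live}. In a live round of regime $j$, action $1$ yields an independent Bernoulli reward with mean $(1+\sigma_j\epsilon)/2$. All other rewards are zero. Clearly $\Lambda_t=k$.

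Now draw $\sigma$ uniformly. The conditional laws of the resulting data, given only the observed past, define another environment $\mathsf E$ that generates the same law of the data. In a live round $i$ of regime $j$, its context is predictable, and action $1$ has mean $(1+m_i\epsilon)/2$, where $m_i:=\EE[\sigma_j\mid\Hc_{i-1}]$.

\paragraph{Step 2: The two targets differ.}
At the policy $\pi^\vartheta$, the value of $t\widetilde\nu_t$ under $\mathsf E_\sigma$ exceeds its value under $\mathsf E$ by $\sum_{j\le k}Y_j$, where
\[
Y_j:=\frac\epsilon2\,\1(\sigma_j=1)\sum_{i\text{ live in regime }j}(1-m_i)\ \in\ [0,\epsilon(n-1)].
\]
The $Y_j$ are iid, since $Y_j$ depends only on $\sigma_j$ and the actions and rewards of regime $j$.

The quantity $\EE|m_i|$ is the total variation distance between the laws, under $\sigma_j=1$ and $\sigma_j=-1$, of the actions and rewards of regime $j$ before round $i$. Their Kullback--Leibler divergence is at most $n\eta\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3n\eta\epsilon^2\le1/2$. By Pinsker's inequality, $\EE m_i^2\le\EE|m_i|\le1/2$. Therefore
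\[
\EE\big[\1(\sigma_j=1)(1-m_i)\big]=\tfrac12(1-\EE m_i^2)\ge\tfrac14,\qquad\text{so}\qquad\EE Y_j\ge\frac{\epsilon(n-1)}8 .
\]
The average of the variables $Y_j/(\epsilon(n-1))$ lies in $[0,1]$ and has mean at least $1/8$. It is thus at least $1/16$ with probability at least $1/16$. By Hoeffding's inequality, this probability is also at least $1-e^{-k/128}$. Since $k(n-1)\ge t/3$, the two targets then differ by at least $\epsilon/48\ge\frac1{120}\sqrt{k/(\eta t)}$.

\paragraph{Step 3: The band covers both.}
Consider the joint law of $\sigma$ and the data. Validity in each $\mathsf E_\sigma$ shows that the band covers the first target with probability at least $1-\alpha$. Validity in $\mathsf E$, which is simultaneous over all policies, shows the same for the second target. The stated probability bound therefore holds on average over $\sigma$, and hence for some $\sigma$. \qed

\end{document}
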